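\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{algo}[theo]{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}

\title{Separating changes in variance from changes in expectation:\\ the critical section length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The detection of changes in variance is studied when the expectation changes as well. The observations are independent with bounded kurtosis. Their expectation is constant on unknown sections of length at least $L$, and its jumps are otherwise unrestricted in number and size. Within a section the shape of the distribution may vary with period $p$. For all $L$ and $p$ we determine the minimax rates for estimating the variance and for detecting and locating its changes. If $L\ge3$, or if $L=2$ and $p=1$, the rates are the same as for known expectation. If $L=2$ and $p\ge2$, the square-root rate drops to a cube-root rate. If $L=1$, detection is impossible. The rates are attained by a multi-scale procedure with finite-sample error control. It rests on nonlinear statistics of four or six consecutive observations and never estimates the expectation.
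\end{abstract}

\section{Introduction}

Change point analysis asks where the distribution of a sequence changes and which of its features has changed. For general background see \citet{CH}, for moving sum (MOSUM) methods \citet{EK}, and for optimal detection and localization of changes in expectation \citet{VFLR}. Changes in variance under constant expectation are treated by \citet{IT} and, from the minimax point of view, by \citet{Moen}.

We ask when a change in variance can be told apart from changes in expectation. \citet[Figure 1]{Messer} shows that one pronounced jump of the expectation makes a MOSUM statistic for the variance report changes that do not exist. His remedy is to follow the statistics for both parameters jointly. In his model only the first two moments are constant between change points, while the distribution may vary periodically. His theory keeps the number of changes fixed and lets the sections between them grow linearly. We retain the periodicity, but admit sections of bounded length and jumps of any size. The expectation can then no longer be estimated consistently.

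Several approaches to the problem exist. \citet{Albert} first estimate the changes of the first moment and then recenter. \citet{Luo} localize changes of several moments at the optimal rate for sub-Gaussian data, provided that all changes, including those in expectation, are strong and well separated. \citet{Gao}, \citet{Schmidt} and \citet{LC} test for variance changes in the presence of a trend. Closest to our work are \citet{HNX}, who build on \citet{MS} and estimate a constant variance $\sigma^2$ from $T$ observations with i.i.d.\ errors of kurtosis $\kappa$. For sections of length at least two, they show that exactly one quadratic estimator is unbiased and invariant under cyclic shifts. Its worst-case variance is
\begin{equation}\label{hnx}
(\kappa+4+8J)\,\sigma^4/T,
\end{equation}
where $J$ is the sum of the squared jumps divided by $T\sigma^2$. \citet{Liu} apply related quadratic forms to nanopore data, in which jumps are frequent. To our knowledge, none of these works gives a rate that is uniform in both the number and the size of the jumps.

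We determine the best uniform rates among all procedures. Let $L$ be the minimal section length and $p$ the maximal period. For $L\ge2$ set
\begin{equation}\label{gamma}
\gamma:=\begin{cases}3,&\text{if } L=2\text{ and }p\ge2,\\ 2,&\text{otherwise.}\end{cases}
\end{equation}
Theorems \ref{t:est}, \ref{t:test}, \ref{t:cpd} and \ref{t:low} show the following, with upper and lower bounds that match up to constants.
\begin{itemize}
\item A constant variance can be estimated with relative error $T^{-1/\gamma}$.
\item A small relative change $d$ of the variance, at distance $\Delta$ from the other variance changes, becomes detectable when $\Delta d^{\gamma}$ reaches the order $\log(T/\Delta)$.
\item Such a change can be located with an error of order $d^{-\gamma}$.
\end{itemize}

We point out three consequences. First, with three observations per section, changes in expectation cost only a constant factor, even if every error has its own distribution. Second, with identically distributed errors in each section, two observations suffice. We give an explicit estimator that is unbiased, nonnegative and free of tuning parameters, with variance at most $4(\kappa+2)\sigma^4/(T-3)$. So the term $J$ in \eqref{hnx} can be removed entirely. Third, periodicity has a price. With $L=2$, period two already lowers the optimal rate to $T^{-1/3}$. If the sections were known, this would be the situation of the pairs of \citet{NS}, and the rate would be $T^{-1/2}$ for every $p$.

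Section \ref{s:idea} explains the ideas and Section \ref{s:model} defines the model. The statistics are constructed in Section \ref{s:mosum}, the test in Section \ref{s:test} and the change point estimates in Section \ref{s:cpd}. Section \ref{s:low} contains the lower bounds and Section \ref{s:disc} a discussion. All proofs are in the Appendix.

\section{The idea of separating the two types of change}\label{s:idea}

Let the variance be constant. If $i<j<k$ and the expectation jumps at most once between $i$ and $k$, then one of the two factors in
\begin{equation}\label{basic}
\E[(X_j-X_i)(X_k-X_j)]=-\sigma^2
\end{equation}
is centered, and the identity follows from independence. It underlies the quadratic estimators mentioned above. A jump $\delta$ causes no bias in \eqref{basic}, but it causes fluctuations of order $|\delta|\sigma$.

One may try to discard differences larger than $M\sigma$. However, an error can be that large with probability of order $M^{-4}$, and it then carries a fraction $M^{-2}$ of the variance. Balancing the bias $M^{-2}$ against the fluctuation $M/\sqrt T$ suggests the rate $T^{-1/3}$. We avoid this trade-off in two ways. For $p=1$ we add to \eqref{basic} a term that is centered by symmetry and cancels the effect of the jump. For $L\ge3$ we combine the four products \eqref{basic} formed from four consecutive observations, and weight each by a function of the observation it omits.

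For $L=2$ and $p\ge2$ the trade-off cannot be avoided. Suppose the jumps are large and ignore small noise. The pattern
\[
a,\ a,\ a,\ b,\ b,\ b
\]
may show two sections of length three. It may also show sections of lengths four and two, with one large error. Thus variance can be hidden at the end of a section. In the pattern
\[
a,\ a,\ x,\ y,\ b,\ b
\]
the middle pair may have expectation $x$ and a large error in its second position, or expectation $y$ and a large error in its first position. Thus variance can be passed from one position to another. Together, the two ambiguities allow us to raise the variance of every observation while the law of the data hardly changes.

\section{The model}\label{s:model}

Fix $\kappa>3$. Let $\mathbf X=(X_1,\dots,X_T)$ have independent components $X_i=\mu_i+\eps_i$ with
\[
\E\eps_i=0,\qquad \E\eps_i^2=\sigma_i^2\in(0,\infty),\qquad \E\eps_i^4\le\kappa\sigma_i^4 .
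\]

\begin{defi}\normalfont
Let $L\in\mathbb N$ and $p\in\mathbb N\cup\{\infty\}$. We write $\mathbf X\in\mathcal M(L,p)$ if $\{1,\dots,T\}$ can be cut into intervals, called \emph{sections}, with the following properties. Every section, except possibly the first and the last, has at least $L$ elements. On each section $\mu_i$ is constant, and the law of $\eps_i/\sigma_i$ is periodic in $i$ with period at most $p$.
\end{defi}

The sections are unknown, and each has its own laws. For $p=\infty$ the periodicity condition is void. The variances may change anywhere. The processes of \citet{Messer} with kurtosis at most $\kappa$ are included.

\paragraph{Change points and effects}
Let $C:=\{c:\sigma_c\ne\sigma_{c+1}\}$ have elements $c_1<\dots<c_{|C|}$, and put $c_0:=0$ and $c_{|C|+1}:=T$. The effect and the spacing of $c_u$ are
\[
d_u:=\min\big\{1,\ |\log(\sigma^2_{c_u+1}/\sigma^2_{c_u})|\big\},\qquad
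\Delta_u:=\min\{c_u-c_{u-1},\ c_{u+1}-c_u\}.
\]
Neither depends on the expectations. An interval \emph{covers} $c$ if it contains $c$ and $c+1$. The letter $K$ denotes positive constants that depend only on $\kappa$ and may change from line to line.

\section{The moving sum processes}\label{s:mosum}

We first construct the summands. They are described for observations $X_0,X_1,\dots$, which stand for consecutive observations at any position of the sequence. Put
\[
D:=X_2-X_1\qquad\text{and}\qquad \bar D:=X_3-X_0 .
\]

\paragraph{Period one}
With $t_+:=\max\{t,0\}$ define
\begin{equation}\label{psi}
\psi(x,y):=\begin{cases}\frac12(|x|-|y|)_+^2,& xy\ge0,\\[2pt] x^2-\frac12(|x|-|y|)_+^2,& xy<0.\end{cases}
\end{equation}

\begin{prop}\label{p:one}
Let $\mathbf X\in\mathcal M(2,1)$ have constant variance $\sigma^2$. Then
\[
\psi(D,\bar D)\ge0,\qquad \E\psi(D,\bar D)=\sigma^2,\qquad \Var\psi(D,\bar D)\le(\kappa+2)\sigma^4 .
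\]
The average of $\psi(D,\bar D)$ over all $T-3$ positions has variance at most $4(\kappa+2)\sigma^4/(T-3)$.
\end{prop}

\paragraph{Sections of length three}
For $s>0$ define, with $\operatorname{med}$ the median,
\[
w(x):=\frac{|\operatorname{med}(X_0,x,X_5)-X_0|}{s+|X_5-X_0|},\qquad Z:=\frac{s}{s+|X_4-X_0|}.
\]
For $j=1,2,3$ put $D_j:=X_{j+1}-X_j$ and $W_j:=w(X_{j+1})-w(X_j)$, and set
\begin{equation}\label{AB}
A:=D_1W_2D_3-W_1D_2D_3-D_1D_2(W_3+Z),\qquad B:=W_1+W_3+Z .
\end{equation}
We write $A_i$ and $B_i$ for these statistics computed from $X_i,\dots,X_{i+5}$.

\begin{prop}\label{p:three}
Let $\mathbf X\in\mathcal M(3,\infty)$ have constant variance $\sigma^2$, and let $e:=\max_{0\le j\le5}|\eps_j|$.
\begin{enumerate}
\item[(i)] $\E A=\sigma^2\,\E B$.
\item[(ii)] $|A|\le36e^2+2se$ and $|B|\le3$.
\item[(iii)] If $s\ge450\sigma$, the sum of $\E B_i$ over $N\ge30$ consecutive positions is at least $N/5$.
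\end{enumerate}
\end{prop}

The bound (ii) holds pointwise and does not involve the jumps.

\paragraph{Sections of length two}
Fix smooth functions $\chi$ and $\phi$ with compact support such that $\chi=1$ on $[-\frac14,\frac14]$, $\chi=0$ outside $[-\frac12,\frac12]$, and $\phi(x)=x$ on $[-1,1]$. Put
\begin{align*}
\beta(x,y)&:=2\phi\big(\tfrac{x+y}2\big)-\tfrac12\phi(x)-\tfrac12\phi(y),\\
F_1(x,y)&:=x^2-x\phi(y),\qquad F_2(x,y):=\tfrac12(x-y)^2+(x-y)\beta(x,y),\\
F(x,y)&:=\chi(x)F_1(x,y)+(1-\chi(x))\,\chi(x-y)F_2(x,y).
\end{align*}
For $M>0$ let $\psi_M(x,y):=\frac12M^2F(x/M,y/M)$. The form of $\beta$ removes a bias of order $1/M$ that skewed errors would otherwise cause.

\begin{prop}\label{p:two}
Let $\mathbf X\in\mathcal M(2,\infty)$ have constant variance $\sigma^2$. Then
\[
|\E\psi_M(D,\bar D)-\sigma^2|\le K\sigma^4/M^2\qquad\text{and}\qquad \E\psi_M(D,\bar D)^2\le KM^2\sigma^2 .
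\]
\end{prop}

\paragraph{Local estimation of the variance}
From now on let $L\ge2$, with $\gamma$ as in \eqref{gamma}. From $m$ consecutive observations we compute an estimate $\hat v$. If $p=1$, it is the average of $\psi(D,\bar D)$. If $p\ge2$, let $\hat s$ be $K_0$ times the average of
\[
S_i:=\min\{|X_i-X_{i-1}|,\ |X_{i+1}-X_i|\},
\]
computed from the first $\lfloor m/2\rfloor$ observations. The constant $K_0$ is fixed in the Appendix. From the remaining observations compute
\[
\hat v:=\begin{cases}\sum_iA_i\big/\sum_iB_i\ \text{ with } s=\hat s,& L\ge3,\\[2pt]
\text{the average of }\psi_M(D,\bar D)\ \text{ with } M=\hat s\,m^{1/6},& L=2.\end{cases}
\]
An undefined or nonpositive value of $\hat v$ is replaced by $1$.

We improve the confidence by the median device of \citet{NY}. For an interval $I$ and $x\ge1$, take $k=\lceil2x\rceil$ disjoint subintervals of length $\lfloor|I|/k\rfloor$. Let $\hat\lambda(I,x)$ be a median of their $k$ values $\log\hat v$.

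\begin{theo}\label{t:est}
There is $K_1\ge1$, depending only on $\kappa$, with the following property. If $\mathbf X\in\mathcal M(L,p)$ has constant variance $\sigma^2$ on $I$, and $|I|\ge K_1x$, then
\[
\pr\Big(|\hat\lambda(I,x)-\log\sigma^2|>K_1(x/|I|)^{1/\gamma}\Big)\le e^{-x}.
\]
\end{theo}

\paragraph{Definition of $(V_{h,j})_j$}
Fix $\alpha\in(0,\frac12]$. For $h\in\{1,2,4,\dots\}$ with $h\le T$ put
\[
x_h:=\log\frac{2T^2}{\alpha h^2},\qquad q_h:=K_1\Big(\frac{x_h}h\Big)^{1/\gamma},\qquad H:=\{h:q_h\le\tfrac1{10}\}.
\]
The intervals $((j-1)h,jh]\subset(0,T]$ are called \emph{$h$-cells}. For $h\in H$ let $\hat\lambda_{h,j}$ be the value of $\hat\lambda(\cdot,x_h)$ on the $j$-th $h$-cell. For $3\le j\le\lfloor T/h\rfloor-2$ define
\[
V_{h,j}:=\frac1{q_h}\min\big\{|\hat\lambda_{h,j+1}-\hat\lambda_{h,j-1}|,\ |\hat\lambda_{h,j+2}-\hat\lambda_{h,j-2}|\big\}.
\]
The \emph{window} $I_{h,j}$ is the union of the cells $j-2,\dots,j+2$. It is \emph{significant} if $V_{h,j}>10$.

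\section{The statistical test}\label{s:test}

The null hypothesis is $\mathcal H_0:C=\emptyset$. It places no condition on the expectations beyond $\mathbf X\in\mathcal M(L,p)$. We reject if some window is significant. Given a constant $K_2$, call $c_u$ \emph{strong} if
\begin{equation}\label{strong}
\Delta_u\,d_u^{\gamma}\ \ge\ K_2\log\frac{T}{\alpha\Delta_u}.
\end{equation}

\begin{theo}\label{t:test}
There is $K_2$, depending only on $\kappa$, such that the following holds for all $T$ and all $\mathbf X\in\mathcal M(L,p)$. Under $\mathcal H_0$ the test rejects with probability at most $\alpha$. If some change point is strong, it rejects with probability at least $1-\alpha$.
\end{theo}

\section{Change point detection}\label{s:cpd}

We select significant windows from small to large, as in \citet{Messer} and \citet{PCV}. This gives intervals of significance in the sense of \citet{Fry}. Within each interval the location is then refined.

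\begin{algo}\label{algo}\normalfont
Run through the significant windows in order of increasing length. Accept a window if it is disjoint from all windows accepted before. For each accepted $I_{h,j}$ do the following.
\begin{enumerate}
\item Put $\hat d:=\min\{1,|\hat\lambda_{h,j+2}-\hat\lambda_{h,j-2}|\}$. Let $m$ be the smallest power of two with $K_1(3/m)^{1/\gamma}\le\hat d/4$.
\item Label an $m$-cell $I\subset I_{h,j}$ \emph{left} if $\hat\lambda(I,3)$ is closer to $\hat\lambda_{h,j-2}$ than to $\hat\lambda_{h,j+2}$, and \emph{right} otherwise.
\item Among the endpoints of these cells, choose $\hat c$ to minimize the number of right labels before $\hat c$ plus the number of left labels after $\hat c$. Add $\hat c$ to the set $\hat C$ of estimates.
\end{enumerate}
\end{algo}

\begin{theo}\label{t:cpd}
Let $\mathbf X\in\mathcal M(L,p)$. There is an event $\Omega_0$ of probability at least $1-\alpha$ with the following properties.
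\begin{enumerate}
\item[(i)] On $\Omega_0$ every accepted window covers a change in variance.
\item[(ii)] On $\Omega_0$ every strong $c_u$ is covered by an accepted window. This window covers no other element of $C$ and has length at most $Kd_u^{-\gamma}\log(Td_u^\gamma/\alpha)$.
\item[(iii)] For every strong $c_u$, the estimate $\hat c_u$ from this window satisfies
\[
\pr\big(\Omega_0\cap\{|\hat c_u-c_u|>x\,d_u^{-\gamma}\}\big)\le Ke^{-x/K}\qquad\text{for all }x>0 .
\]
\end{enumerate}
In particular, if all change points are strong, then $|\hat C|=|C|$ on $\Omega_0$.
\end{theo}

By (i), the probability that any reported change in variance is spurious is at most $\alpha$, whatever the jumps of the expectation are. Parts (ii) and (iii) do not require the other change points to be strong.

\section{Optimality}\label{s:low}

The lower bounds come from two mixtures that are close in Kullback--Leibler divergence. Randomizing the expectation in order to hide variance is a known device, see \citet{WBCL}. So is exchanging sparse signals for heavy-tailed noise, see \citet{CCNT}. Here no single expectation can be chosen freely, and the construction uses the two ambiguities of Section \ref{s:idea} instead.

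\begin{prop}\label{p:mix}
Let $L\ge2$. There is $d_0>0$, depending only on $\kappa$, such that for $0<d\le d_0$ and $m\ge2$ there are laws $Q_-^m$ and $Q_+^m$ on $\mathbb R^m$ with
\[
\KL(Q_-^m\,\|\,Q_+^m)\le K(md^\gamma+d^2).
\]
They are finite mixtures of processes in $\mathcal M(L,p)$, with constant variance $1$ for $Q_-^m$ and $e^d$ for $Q_+^m$. Independent concatenations of these processes again belong to $\mathcal M(L,p)$.
\end{prop}

\begin{theo}\label{t:low}
Let $L\ge2$ and $T\ge6$. There is $K_3$, depending only on $\kappa$, such that the following holds in $\mathcal M(L,p)$ for all $0<d\le1/K_3$.
\begin{enumerate}
\item[(i)] For every estimator $\hat\lambda$ there is a process with constant variance $\sigma^2$ such that
\[
\pr\big(|\hat\lambda-\log\sigma^2|\ge T^{-1/\gamma}/K_3\big)\ge\tfrac14 .
\]
\item[(ii)] Let $\Delta\in[2,T/3]$ be an integer with $\Delta d^\gamma\le\log(T/\Delta)/K_3$. Every test of $\mathcal H_0$ of level $\frac14$ has power at most $\frac12$ against some process with $|C|=2$, $d_1=d_2=d$ and $\Delta_1=\Delta_2=\Delta$.
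\item[(iii)] Let $m\in[2,T/3]$ be an integer. For every estimator $\hat c$ there is a process with $C=\{c_1\}$, $d_1=d$ and $\Delta_1\ge\lfloor T/3\rfloor$ such that
\[
\pr\big(|\hat c-c_1|\ge m/2\big)\ge\tfrac15\exp(-K_3md^\gamma).
\]
\end{enumerate}
If $\gamma=2$, these bounds hold even for Gaussian data with known expectation.
\end{theo}

\paragraph{Bounded jumps and higher moments}
Let $L=2$ and $p\ge2$. The construction gives two further facts, which are verified at the end of the Appendix. For $1\le M\le T^{1/6}$, jumps of size at most $5M\sigma$ already force a relative estimation error of order $M/\sqrt T$. So in this range, and in contrast to Proposition \ref{p:one}, no estimator avoids a term like $J$ in \eqref{hnx}. Further, bounded moments of order $q>4$ still leave an error of order at least $T^{-(q-2)/(2q-2)}$. Hence no finite number of moments restores the rate $T^{-1/2}$.

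\paragraph{The case $L=1$}
Take any variances $\sigma_i^2$ and any $v\ge\max_i\sigma_i^2$. Let the errors be Gaussian and draw the $\mu_i$ independently from $N(0,v-\sigma_i^2)$. The data are then i.i.d.\ $N(0,v)$. Thus, against any sequence of variances, the worst-case power of a test in $\mathcal M(1,1)$ is at most its level.

\section{Discussion}\label{s:disc}

We have determined how often the expectation may change before inference on the variance suffers. The critical section length is two if the standardized errors are identically distributed within sections, and three if their distribution may vary. From the critical length on, the rates for estimation, detection and localization are those for known expectation. In the one intermediate case they follow a cube-root law.

The procedure needs a bound on the kurtosis and must be told which of the three constructions applies. We have not optimized the constants, and the thresholds would need calibration before use on data. The estimator of Proposition \ref{p:one} involves no such constants and can be used as it stands. Our proofs rely on independence. The critical lengths for dependent errors with only four moments, for piecewise polynomial expectations and for changes in higher moments are not addressed here.

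\section*{Appendix}

\paragraph{ad Section \ref{s:mosum}}
If each $Y_i$ is a function of $X_i,\dots,X_{i+r-1}$, then splitting the indices into residue classes modulo $r$ gives
\begin{equation}\label{dep}
\Var\sum_iY_i\le r\sum_i\Var Y_i .
\end{equation}

\noindent\textbf{Proof of Proposition \ref{p:one}.}
From \eqref{psi} we read off that $\psi\ge0$ and
\begin{equation}\label{sym}
\psi(x,y)+\psi(-x,y)=x^2,\qquad \psi(x,y)+\psi(y,x)=\tfrac12(x-y)^2 .
\end{equation}
For $xy<0$ the second identity is $x^2+y^2-\frac12(|x|-|y|)^2=\frac12(|x|+|y|)^2$. The variables $D$ and $\bar D$ are independent.

Suppose that $1$ and $2$ lie in the same section. Then $(D,\bar D)$ and $(-D,\bar D)$ have the same law. The first identity in \eqref{sym} gives $\E\psi=\frac12\E D^2=\sigma^2$. As $\psi\ge0$, it also gives $\E\psi^2\le\frac12\E D^4\le(\kappa+3)\sigma^4$.

Otherwise $0,1$ lie in one section and $2,3$ in the next. Then $D$ and $\bar D$ are i.i.d., and $D-\bar D=\eps_0-\eps_1+\eps_2-\eps_3$. The second identity gives $\E\psi=\frac14\E(D-\bar D)^2=\sigma^2$ and
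\[
\E\psi^2\le\tfrac18\E(D-\bar D)^4\le\tfrac18(4\kappa+36)\sigma^4\le(\kappa+3)\sigma^4 .
\]
The last claim follows from \eqref{dep} with $r=4$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition \ref{p:three}.}
We say that there is a jump at $k$ if $\mu_k\ne\mu_{k+1}$. Jumps are at least three apart.

(i) Sorting \eqref{AB} by the weights gives
\[
A=w(X_1)D_2D_3-w(X_2)(D_1+D_2)D_3+w(X_3)D_1(D_2+D_3)-(w(X_4)+Z)D_1D_2 .
\]
The product of differences in the $j$-th term involves none of $X_0,X_j,X_5$, while its weight involves only these variables. So the two are independent. By \eqref{basic} each product has expectation $-\sigma^2$. Hence
\[
\E A=\sigma^2\,\E[-w(X_1)+w(X_2)-w(X_3)+w(X_4)+Z]=\sigma^2\,\E B .
\]

(ii) Both $w$ and $Z$ take values in $[0,1]$, so $|W_j|\le1$ and $|B|\le3$. If there is no jump at $j$, then $|D_j|\le2e$. Without a jump in $\{1,2,3\}$ we thus have $|A|\le16e^2$. Otherwise there is exactly one such jump, say of size $\delta$ at $k$. We claim that
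\begin{equation}\label{key}
|W_j|\,|\delta|\le4e\qquad\text{for }j\ne k .
\end{equation}
Put $R:=|X_5-X_0|$ and assume $W_j\ne0$. The function $w$ is constant on either side of the interval with endpoints $X_0$ and $X_5$. So some point of this interval lies between $X_j$ and $X_{j+1}$, and hence within $e$ of $\mu_j$. It follows that $|\mu_j-\mu_0|$ and $|\mu_5-\mu_j|$ are at most $R+2e$.

If $j<k$, then $k\ge2$ and $\mu_5-\mu_j=\delta$. If $j>k$, then $k\le2$ and $\mu_j-\mu_0=\delta$. In both cases $|\delta|\le R+2e$. As $w$ has Lipschitz constant $1/(s+R)$, we have $|W_j|R\le2e$. This proves \eqref{key}.

Consequently $|W_jD_k|\le6e$ for $j\ne k$. In \eqref{AB} the two products that contain such a $W_j$ are each bounded by $12e^2$, and the product that contains $W_k$ by $4e^2$. It remains to bound $D_1D_2Z$. For $k=3$ the bound is $4e^2$. For $k\le2$ we have $\mu_4-\mu_0=\delta$, so $|D_k|\le|X_4-X_0|+4e$ and $|D_1D_2Z|\le2e(s+4e)$. Adding up gives (ii).

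(iii) Mark by a star the statistics computed from $\mu$ in place of $\mathbf X$. If $W_1^*\ne0$, there is a jump at $1$. Then $\mu_1=\mu_0$ minimizes $w^*$, and so $W_1^*\ge0$. If $W_3^*\ne0$, then $\mu_4=\mu_5$ maximizes $w^*$, and so $W_3^*\ge0$. Thus all three summands of $B^*$ are nonnegative.

Call $i$ \emph{flat} if $\mu_{i+1}=\mu_{i+2}=\mu_{i+3}=:a$. For flat $i$ let $\bar w$ be the function $w$ built from $(\mu_i,\mu_{i+4})$ in place of $(X_0,X_5)$. With a second index for the position, we have
\[
W^*_{3,i}=\bar w(\mu_{i+4})-\bar w(a),\qquad W^*_{1,i-1}=\bar w(a)-\bar w(\mu_i).
\]
Indeed, both sides of the first equation vanish if $\mu_{i+4}=a$, and otherwise $\mu_{i+5}=\mu_{i+4}$. Both sides of the second vanish if $\mu_i=a$, and otherwise $\mu_{i-1}=\mu_i$. With $r:=|\mu_{i+4}-\mu_i|$ we obtain
\[
W^*_{1,i-1}+W^*_{3,i}+Z_i^*=\frac r{s+r}+\frac s{s+r}=1 .
\]
Among any three consecutive positions one is flat. Hence $\sum_iB_i^*\ge\lfloor(N-1)/3\rfloor\ge N/3-1$.

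Passing from $\mu$ to $\mathbf X$ changes the numerator and the denominator of $w(X_j)$ by at most $2e$ each. So $w(X_j)$ changes by at most $4e/s$. Similarly $Z$ changes by at most $2e/s$. Therefore $\E|B-B^*|\le18\sqrt6\,\sigma/s\le1/10$. Finally, $N/3-1-N/10\ge N/5$ for $N\ge30$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition \ref{p:two}.}
On $[-1,1]^2$ we have $F_1=F_2=x(x-y)$. Hence $F=F_1$ for $|x|\le\frac14$ and $F=F_2$ for $|x-y|\le\frac14$. Every partial derivative of $F$ is bounded. On both lines $\{x=0\}$ and $\{x=y\}$,
\begin{equation}\label{jets}
F=0,\qquad F_{xx}+F_{yy}=2,\qquad F_{xxx}=F_{yyy}=0 .
\end{equation}
On the first line this is immediate. On the second we have $F_{xx}=1+2\beta_x$, $F_{yy}=1-2\beta_y$, $F_{xxx}=3\beta_{xx}$ and $F_{yyy}=-3\beta_{yy}$, while $\beta_x=\beta_y$ and $\beta_{xx}=\beta_{yy}=0$ there.

As $L\ge2$, the point $(\E D,\E\bar D)$ lies on one of the two lines. The deviations $\eta:=D-\E D$ and $\bar\eta:=\bar D-\E\bar D$ are independent and centered, with variance $2\sigma^2$. Expand $\psi_M$ to third order around that point. The mixed terms have expectation zero, so by \eqref{jets} the Taylor polynomial has expectation $\sigma^2$. The remainder is at most $KM^{-2}(|\eta|+|\bar\eta|)^4$, which gives the first bound. The second follows from $|\psi_M(D,\bar D)|\le KM(|\eta|+|\bar\eta|)$, which holds because $F$ is Lipschitz and vanishes on the lines. \hfill$\square$

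\medskip
\noindent\textbf{Proof of Theorem \ref{t:est}.}
We first show that $m\ge K$ observations of constant variance give
\begin{equation}\label{block}
\pr\big(|\log\hat v-\log\sigma^2|>Km^{-1/\gamma}\big)\le e^{-3}.
\end{equation}
As $m\ge K$, it suffices to prove this for $|\hat v/\sigma^2-1|$. For $p=1$ it follows from Proposition \ref{p:one} and Chebyshev's inequality.

Let $p\ge2$. For any real $t$, the variable $Y:=(X_j-t)^2$ satisfies $\E Y\ge\sigma^2$ and $\E Y^2\le8\kappa(\E Y)^2$. By the Paley--Zygmund inequality, $\pr(|X_j-t|\ge\sigma/2)\ge1/(15\kappa)$. Conditioning on $X_i$ gives $\E S_i\ge a\sigma$ with $a:=1/(450\kappa^2)$. One of the two differences in $S_i$ is free of jumps, so $\E S_i^2\le2\sigma^2$. Put $K_0:=900/a$. By \eqref{dep} and Chebyshev's inequality,
\[
450\sigma\le\hat s\le2K_0\sigma
\]
with probability at least $1-K/m$. We condition on such a value of $\hat s$. The remaining observations are independent of $\hat s$ and yield $N\ge m/3$ summands.

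Let $L\ge3$. By Proposition \ref{p:three} and \eqref{dep}, $\sum_iB_i\ge N/10$ with probability at least $1-K/m$. Moreover, $\sum_i(A_i-\sigma^2B_i)$ is centered and has variance at most $KN\sigma^4$. Chebyshev's inequality gives \eqref{block} with $\gamma=2$.

Let $L=2$. By Proposition \ref{p:two} and \eqref{dep}, the bias of $\hat v$ is at most $K\sigma^2m^{-1/3}$, and its standard deviation is at most $K\sigma^2m^{1/6-1/2}$. This gives \eqref{block} with $\gamma=3$.

Now consider $k$ independent events, each of probability at most $e^{-3}$. Then
\begin{equation}\label{half}
\pr(\text{at least $k/2$ of them occur})\le2^ke^{-3k/2}\le e^{-k/2}.
\end{equation}
For $k=\lceil2x\rceil$ and large $K_1$, the subintervals of $I$ have length at least $|I|/(6x)\ge K_1/6$. So \eqref{block} applies to each of them, and \eqref{half} proves the claim for the median. \hfill$\square$

\paragraph{ad Sections \ref{s:test} and \ref{s:cpd}}
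The test rejects exactly if Algorithm \ref{algo} accepts a window. So Theorem \ref{t:test} follows from parts (i) and (ii) of Theorem \ref{t:cpd}.

The algorithm is well defined. An accepted window has $\hat d\ge10q_h$, and $x_h\ge1$ gives $K_1(3/h)^{1/\gamma}\le\sqrt3\,q_h\le\hat d/4$. Thus $m\le h$, and the $m$-cells tile the window. Also $m\ge3K_1$, so Theorem \ref{t:est} applies to them with $x=3$.

\medskip
\noindent\textbf{Proof of Theorem \ref{t:cpd}.}
Let $\Omega_0$ be the event that, for every $h\in H$ and every $h$-cell of constant variance, $\hat\lambda_{h,j}$ is within $q_h$ of the log-variance. By Theorem \ref{t:est},
\[
\pr(\Omega_0^c)\le\sum_{h\in H}\frac Th\cdot\frac{\alpha h^2}{2T^2}\le\alpha .
\]

(i) On $\Omega_0$ we have $V_{h,j}\le2$ if the variance is constant on the union of the cells $j-1,j,j+1$. So in a significant window this union covers a change point.

(ii) Let $c_u$ be strong, and note that $T/(\alpha\Delta_u)\ge4$. If $K_2$ is large, there is a power of two $h\in(\Delta_u/16,\Delta_u/8]$. It satisfies $x_h\le K\log(T/(\alpha\Delta_u))$. For large $K_2$, \eqref{strong} then gives $12q_h<d_u$. Let $h_u$ be the smallest power of two with this last property. Then $h_u\in H$ and $d_u^{-\gamma}<h_u\le\Delta_u/8$. By minimality,
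\[
h_u/2\le(12K_1/d_u)^\gamma\,x_{h_u/2}\le Kd_u^{-\gamma}\log(Td_u^\gamma/\alpha).
\]
Consider the window of size $h=h_u$ whose middle cell contains $c_u$. It lies in $(c_u-3h_u,c_u+3h_u]$. On $\Omega_0$ it is significant, because $d_u-2q_{h_u}>10q_{h_u}$. Hence it equals or meets an accepted window of length at most $5h_u$. The latter lies in
\[
(c_u-8h_u,\ c_u+8h_u]\subset(c_{u-1},c_{u+1}] .
\]
By (i) it covers a change point, which can only be $c_u$.

(iii) Work on $\Omega_0$, and let $I_{h,j}$ be the accepted window from (ii). By the proof of (i), cell $j-2$ lies in $(c_{u-1},c_u]$ and cell $j+2$ in $(c_u,c_{u+1}]$. Put $\ell:=|\log(\sigma^2_{c_u+1}/\sigma^2_{c_u})|$ and $\hat\ell:=|\hat\lambda_{h,j+2}-\hat\lambda_{h,j-2}|$. Then $\hat\ell>10q_h$ and $|\hat\ell-\ell|\le2q_h$, so $\hat d/d_u\in[\frac34,\frac54]$. Therefore $m$ belongs to a deterministic set of at most four powers of two, each at most $Kd_u^{-\gamma}$.

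Fix one of these values $m$. Call an $m$-cell $I$ of constant variance \emph{bad} if $\hat\lambda(I,3)$ differs from the log-variance by more than $K_1(3/m)^{1/\gamma}$. Such cells are bad independently, each with probability at most $e^{-3}$. Suppose the algorithm uses this $m$. A cell of the window that has constant variance and is not bad has its estimate within $\hat d/4+q_h<\hat\ell/2$ of the reference value on its own side. So it is labeled correctly.

Let $c':=m\lceil c_u/m\rceil$. If $\hat c_u=c'+km$ with $k\ge1$, then comparison with the candidate $c'$ shows that at least half of the $k$ cells after $c'$ are labeled left. These cells lie in $(c_u,c_{u+1}]$, so at least half of them are bad. By \eqref{half} this has probability at most $e^{-k/2}$. The same argument applies to the left of $m\lfloor c_u/m\rfloor$. Summing over both sides, the four values of $m$ and all $k\ge x/K-1$ proves (iii). \hfill$\square$

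\paragraph{ad Section \ref{s:low}}\mbox{}

\noindent\textbf{Proof of Proposition \ref{p:mix}.}
For $\gamma=2$ take $Q_-^m=N(0,1)^{\otimes m}$ and $Q_+^m=N(0,e^d)^{\otimes m}$. Any concatenation then consists of a single section.

Let $L=2$ and $p\ge2$. Define $\theta$ by $e^d=1+4\theta$. Let $M\ge1$ and $\pi:=\theta/M^2$. We assume that $\theta$ is below a small absolute constant, and all constants in $O(\cdot)$ are absolute. We construct two experiments, called $+$ and $-$, on $4n$ sites, where $n:=\lfloor(m-2)/4\rfloor$. The remaining two to five sites form a centered Gaussian section of the required variance, which adds $O(\theta^2)$ to the divergence.

\smallskip
\emph{Step 1: levels.} Cut the sites into $n$ blocks of four, and each block into two adjacent pairs. Each pair has an \emph{inner} site, next to the other pair of its block, and an \emph{outer} site. Let $\mathcal A_k:=\{M,2M,3M\}$ for odd $k$ and $\mathcal A_k:=\{4M,5M,6M\}$ for even $k$. Each pair of block $k$ receives an independent uniform \emph{level} from $\mathcal A_k$. Write $z_k\in\mathcal A_k^2$ for the two levels of the block.

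\smallskip
\emph{Step 2: moves.} For $a,x,y\in\mathcal A_k$ with $x\ne y$ let
\[
g_a(x,y):=\begin{cases}5,&x=a,\\ 1,&y=a,\\ -3,&\text{otherwise.}\end{cases}
\]
For fixed $y$, the sum of $g_a(x,y)$ over $x\neq y$ is $2$. For fixed $x$, the sum over $y\neq x$ is $10$ if $x=a$, and $-2$ otherwise.

Given the levels, the sites \emph{move} independently. Consider a pair, and let $a$ be the level of the other pair of its block. In experiment $\pm$,
\begin{align*}
&\text{the inner site moves from its level $y$ to $x\ne y$ with probability }\ \theta\,\frac{6\pm g_a(x,y)}{(x-y)^2},\\
&\text{the outer site moves from its level $x$ to $y\ne x$ with probability }\ \theta\,\frac{6\mp g_a(x,y)}{(x-y)^2}.
\end{align*}
These probabilities lie in $[\pi/4,11\pi]$. The displacement by moves has second moment
\begin{equation}\label{budget}
\begin{cases}\theta(12\mp10)&\text{at the outer sites of a block with two equal levels,}\\ \theta(12\pm2)&\text{at all other sites.}\end{cases}
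\end{equation}

Let $\xi_k\in\mathcal A_k^4$ be the pattern of block $k$ after the moves, and let $P_\pm$ be the joint law of $(z_k,\xi_k)$. A pattern in which $r$ pairs have unequal entries has probability of exact order $\pi^r$ under both laws. For $r=0$ the probability is $\frac19+O(\pi)$. For $r=1$, let the unequal pair have inner entry $x$ and outer entry $y$. The pattern arises from a single move in exactly two ways, and the terms $g_a(x,y)$ cancel. Its probability is therefore
\[
\frac19\cdot\frac{12\theta}{(x-y)^2}+O(\pi^2)
\]
under both laws. Put $f(\xi):=\log(P_-(\xi)/P_+(\xi))$. Then $f=O(1)$, with $f=O(\pi)$ if $r=0$. Bounding the divergence by the $\chi^2$-distance, we obtain
\begin{equation}\label{f}
\E_{P_-}f=O(\pi^2),\qquad\text{and also}\qquad \E_{P_-}\big[\,|f|\ \big|\ z_k\big]=O(\pi).
\end{equation}

\smallskip
\emph{Step 3: crossings.} Consider an outer site of a block whose two levels both equal $x$, and suppose that it is adjacent to a pair of level $y$ in another block. Then $M\le|x-y|\le5M$. The site \emph{crosses}, that is, it is displaced by $y-x$, with probability $24\theta/(x-y)^2$. Given the levels, crossings are drawn independently.

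In experiment $+$, moves are drawn independently of the crossings, given the levels. The expectation $\mu$ is the vector of levels, and $U_i$ is the sum of the displacements of site $i$ by move and crossing. The mixing variable is $z=(z_k)_k$.

In experiment $-$, two crossings at the same border between blocks are both canceled. A block is \emph{touched} if a crossing remains at one of its borders. Moves are drawn only in untouched blocks. The expectation $\mu$ is the vector of levels plus the displacements by crossings, and $U_i$ is the displacement by the move. The mixing variable consists of $z$ and the crossings.

In both experiments let $b_i^\pm$ and $v_i^\pm$ be the mean and the variance of $U_i$ given the mixing variable. With independent standard Gaussian variables $G_i$ set
\[
X_i:=\mu_i+U_i-b_i^\pm+\tau_i^\pm G_i,\qquad (\tau_i^-)^2:=1-v_i^-,\qquad(\tau_i^+)^2:=1+4\theta-v_i^+ .
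\]
This defines $Q_\pm^m$. Note that $b_i^\pm=O(\theta/M)$ and $v_i^\pm=O(\theta)$.

\smallskip
\emph{Step 4: membership in the model.} Given the mixing variable, the $X_i$ are independent with expectation $\mu_i$. Their variance $\sigma^2$ is $1$ in experiment $-$ and $e^d$ in experiment $+$. Moreover,
\begin{equation}\label{kurt}
\E\eps_i^4\le3\sigma^4+\E(U_i-b_i^\pm)^4=3\sigma^4+O(\theta M^2).
\end{equation}
In experiment $+$, and in the untouched blocks of experiment $-$, we take the pairs as sections. Their period is at most two.

On a maximal stretch of touched blocks the errors are i.i.d.\ standard Gaussian. There we take the maximal runs of constant $\mu$ within the stretch as sections. Each site has a neighbor in the stretch with the same expectation. For a crossed site this is the site beyond the border. For an inner site of a block with equal levels it is the other inner site. For any other site it is the other member of its pair. So all sections, including the first and the last, have length at least two. This property is preserved under concatenation.

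\smallskip
\emph{Step 5: the discrete variables.} Let $\zeta_k\in\{0,1\}^2$ record the crossings at the border of blocks $k$ and $k+1$, after cancellation in experiment $-$. Write $P_\pm(\zeta_k\mid z)$ for its conditional law. In experiment $\pm$ denote the true levels by $z^\pm$. Add artificial levels $z_k^\mp$, drawn independently from $P_\mp(\,\cdot\mid\xi_k)$, except that we set $z_k^+:=z_k^-$ in the touched blocks of experiment $-$. Put
\[
\omega_k:=(z_k^-,z_k^+,\xi_k),\qquad R_\pm(\omega_k):=P_\pm(\xi_k)\,P_-(z_k^-\mid\xi_k)\,P_+(z_k^+\mid\xi_k).
\]
Call block $k$ \emph{clean} if $z_k^-=z_k^+$ and $\xi_k$ is the unmoved pattern of these levels. Touched blocks are clean, and every clean value has $R_+(\omega_k)=\frac19+O(\pi)$. The laws of $(\omega,\zeta)$, the second on its support, are
\begin{align*}
\Pi_+(\omega,\zeta)&=\prod_kR_+(\omega_k)\ \prod_kP_+(\zeta_k\mid z^+),\\
\Pi_-(\omega,\zeta)&=\prod_{k\text{ untouched}}R_-(\omega_k)\prod_{k\text{ touched}}\frac19\ \prod_kP_-(\zeta_k\mid z^-).
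\end{align*}
Under $\Pi_-$, given $z^-$, a block is touched or not clean with probability $O(\pi)$. We now show that each block and each border contributes $O(\pi^2)$ to $\E_{\Pi_-}\log(\Pi_-/\Pi_+)$.

A touched block contributes $-\log(9R_+(\omega_k))=O(\pi)$, and this occurs with probability $O(\pi)$. An untouched block contributes $f(\xi_k)$. By \eqref{f},
\[
\E_{\Pi_-}\big[f(\xi_k)\mathbf 1\{k\text{ untouched}\}\big]
=\sum_{z\in\mathcal A_k^2}\tfrac19\big(1-O(\pi)\big)\,\E_{P_-}[f\mid z_k=z]=O(\pi^2).
\]
A border contributes $\log\big(P_-(\zeta_k\mid z^-)/P_+(\zeta_k\mid z^+)\big)$. If it carries a crossing, both adjacent blocks are clean and the term is zero. If it carries none, the term is $O(\pi)$. It is then even $O(\pi^2)$ when both blocks are clean, since only the cancellation distinguishes the two probabilities. So its expectation is $O(\pi^2)$. Altogether,
\[
\KL(\Pi_-\,\|\,\Pi_+)=O(n\pi^2).
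\]

\smallskip
\emph{Step 6: the Gaussian part.} Fix $(\omega,\zeta)$ in the support of $\Pi_-$. In both experiments $\mu+U$ equals $\xi$ plus the displacements by crossings. These displacements agree, because blocks adjacent to a crossing are clean. So the two conditional laws of $\mathbf X$ are Gaussian product laws whose means differ by $b_i^+-b_i^-=O(\theta/M)$.

Their variances lie in $[\frac12,2]$ and differ by $O(\theta)$. Now consider a site other than $1$ and $4n$ in a clean untouched block. By \eqref{budget}, the second moment of $U_i$ in experiment $+$ exceeds that in experiment $-$ by $(14-10)\theta$ or, if the site can cross, by $(2+24-22)\theta$. Both values equal $4\theta$. Hence at such a site
\[
(\tau_i^+)^2-(\tau_i^-)^2=(b_i^+)^2-(b_i^-)^2=O(\theta^2/M^2).
\]
For variances in $[\frac12,2]$, the divergence of two normal laws is at most a constant times the sum of the squared differences of the means and of the variances. The expected conditional divergence is therefore $O(n\theta^2/M^2+n\pi\theta^2+\theta^2)$. With Step 5, the chain rule and data processing give
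\begin{equation}\label{KLM}
\KL(Q_-^m\,\|\,Q_+^m)=O\big(\theta^2+m\theta^2/M^2\big).
\end{equation}
Finally choose $M^2=c/\theta$, with $c=c(\kappa)>0$ so small that \eqref{kurt} is at most $\kappa\sigma^4$. For small $d_0$ we have $M\ge1$ and $\theta\le d$. Then \eqref{KLM} is at most $K(md^3+d^2)$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{t:low}.}
We use the inequalities of Pinsker and of Bretagnolle and Huber \citep[Chapter 2]{Tsy}. For laws $P,Q$ and any event $E$ they state that
\[
|P(E)-Q(E)|\le\sqrt{\KL(P\|Q)/2},\qquad P(E)+Q(E^c)\ge\tfrac12e^{-\KL(P\|Q)} .
\]
A bound on an error probability under a mixture holds for at least one of its components.

(i) Apply Proposition \ref{p:mix} with $m=T$ and effect $2T^{-1/\gamma}/K_3$. For large $K_3$ the divergence is at most $\frac12$. The claim follows from Pinsker's inequality.

(ii) Put $N:=\lfloor T/\Delta\rfloor-2\ge1$. Cut $\{1,\dots,T\}$ into $N+1$ pieces of length $\Delta$ and a last piece of length at least $\Delta$. Under $P_0$ the pieces are independent, each with the law $Q_+$ of its length. For $j=1,\dots,N$ let $P_j$ be the same, except that piece $j+1$ has law $Q_-^\Delta$. Then $P_0$ is a mixture of null processes, and $P_j$ is a mixture of alternatives as in (ii).

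Given $\epsilon>0$, a large $K_3$ ensures that $\iota:=\KL(Q_-^\Delta\|Q_+^\Delta)\le\epsilon\log(N+3)$. Let $\Lambda_j:=dP_j/dP_0$. The negative part of $\log\Lambda_j$ has $P_j$-expectation at most $1$, so
\[
P_j(\Lambda_j>\sqrt N)\le\frac{2(\iota+1)}{\log N}\qquad\text{for }N\ge2 .
\]
Under $P_0$ the $\Lambda_j$ are independent. Hence $N^{-1}\sum_j\Lambda_j\mathbf 1\{\Lambda_j\le\sqrt N\}$ has mean at most $1$ and variance at most $N^{-1/2}$. The average power of a test of level $\frac14$ against $P_1,\dots,P_N$ is therefore at most
\[
\frac14+N^{-1/4}+\frac{2(\iota+1)}{\log N}.
\]
This is at most $\frac12$ if $\epsilon\le\frac1{20}$ and $N$ exceeds an absolute constant $N_0$. For $N\le N_0$, Pinsker's inequality bounds the power against $P_1$ by $\frac14+\sqrt{\iota/2}$, which is at most $\frac12$ for small $\epsilon$.

(iii) Take three independent pieces of lengths $\lfloor T/3\rfloor$, $m$ and the rest. Give the first the law $Q_-$, the last the law $Q_+$, and the middle one either $Q_-^m$ or $Q_+^m$. The change points under the two resulting mixtures are $m$ apart. By the Bretagnolle--Huber inequality, one of the mixtures gives the event $|\hat c-c_1|\ge m/2$ probability at least $\frac14\exp(-K(md^\gamma+d^2))$. For large $K_3$ and $d\le1/K_3$ this implies (iii). \hfill$\square$

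\medskip
\noindent\textbf{Bounded jumps and higher moments.}
In the construction above all jumps are at most $5M$. For $1\le M\le T^{1/6}$ take $m=T$ and $\theta=cM/\sqrt T$ with a small $c=c(\kappa)$. Then $\theta M^2\le c$, so \eqref{kurt} is at most $\kappa\sigma^4$, and \eqref{KLM} is at most $\frac12$. As in (i), every estimator has an error of order at least $M/\sqrt T$ with probability at least $\frac14$ for some process. For $q>4$ choose $M=T^{1/(2q-2)}$. Then $\pi M^q=c$, so $\E|\eps_i|^q$ is bounded uniformly in $T$, and $M/\sqrt T=T^{-(q-2)/(2q-2)}$. \hfill$\square$

\end{document}
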